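\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}
\title{Speed Limits for Simulated Annealing with L\'evy Flights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $dZ=-\nabla U(Z)\,dt+dN$, where $U$ is a Morse potential with a superlinear confining force and a unique global minimum, and the noise $N$ receives no information about $U$ or $Z$. We ask how fast $Z(t)$ can approach the global minimum. If $N$ is stochastically continuous with independent symmetric increments, jumps give no gain in the worst case: for double wells with barrier $H$ and energy gap $\Delta$, the best decay exponent of the error is the Gaussian one, $\Delta/H$. If $dN=\sigma\,dL$, where $L$ is a L\'evy flights process of any index $\alpha\in(0,2)$ and the temperature $\sigma\le1$ may depend on the past of $L$, the barriers disappear from the rate. On the line, a non-increasing rate $\rho$ satisfying a doubling condition can be attained for all such potentials at once if and only if $\int^\infty\rho=\infty$. In $\R^d$ one temperature gives the error $\mathcal O(t^{-1}\ln^2t)$ for all such potentials with polynomially growing derivatives and distinct values at the local minima. The exponent $1$ is optimal.
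\end{abstract}

PACS numbers: 05.40.Fb, 02.50.Ey, 02.60.Pn

\section{Introduction}

The subject of this paper is the search for the global minimum of an unknown function $U$ by a single particle,
\begin{equation}\label{eq:Z}
Z_z(t)=z-\int_0^t\nabla U(Z_z(s))\,ds+N(t).
\end{equation}
The noise $N$ is the same for all $U$ and $z$, so the potential acts only through the force.

In classical simulated annealing $N$ is Gaussian, and its variance has to decrease logarithmically \cite{HKS}. The probability of missing the deepest well then decays like a power of time, with an exponent that tends to zero as the barriers grow \cite{TZ}. On finite state spaces Catoni \cite{Catoni} found the best exponent for cooling schedules with a known time horizon. For two wells it is $\Delta/H$, where $H$ is the depth of the false well and $\Delta$ is the energy difference between the minima.

Szu and Hartley \cite{SH} proposed to accelerate annealing by Cauchy jumps and a temperature of order $1/t$. Pavlyukevich \cite{P1,P3} examined this idea for equation \eqref{eq:Z} on the line, with $dN=\sigma\,dL$, an $\alpha$-stable process $L$, and $\sigma(t)\approx t^{-\theta}$. For $\theta>1/\alpha$ the particle is trapped. For $\theta<1/\alpha$ its limit law charges every local minimum. The paper \cite{P1} ends with the question whether L\'evy flights can detect the global minimum, and the answer given in \cite{P2} makes the index $\alpha$ a function of $U(Z(t))$. Recent fast algorithms with Gaussian noise also use the observed values of $U$ \cite{ERY,KM}. Without such feedback it is known that jumps shorten exit times \cite{IPW,BS}, but they do so in the deepest well too. The rate of annealing with L\'evy flights is listed as an open direction in \cite{TZ}.

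We find the limits of annealing without feedback in two regimes.

First, no symmetric noise with independent increments and without fixed jump times beats the Gaussian exponent $\Delta/H$. This covers stable, tempered and truncated flights, their mixtures with Brownian motion, and all deterministic schedules, monotone or not. Two fixed potentials suffice to defeat all these noises. One of them penalises big jumps. In the other the deep well is a dilated copy of the shallow one, and infinite divisibility limits the price of a dilation.

Second, this limit disappears if the temperature may depend on the past of $L$, although it still knows nothing about $U$ or $Z$. L\'evy flights of any constant index then find the global minimum at the rate $1/t$ on the line, and at the rate $t^{-1}\ln^2t$ for generic potentials of polynomial growth in $\R^d$. No bounded temperature that works for all these potentials has an integrable error. The main step is a deterministic version of annealing: one finite sequence of pushes leads to the global minimum in every potential of a compact family.

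We borrow the splitting of the noise into big and small jumps from \cite{P1,IPW}. The comparison of a symmetric L\'evy exponent with a quadratic one is related to the comparison of escape rates in \cite{BS}. The action functional and the hierarchy of wells come from \cite{FW,Hajek}, and the notion of a word that sends all states to one state comes from automata theory \cite{Cerny}. Noise that is switched on and off at random times is used in \cite{CYZ}.

\section{Object of study and results}

\subsection{L\'evy flights and white noises}

Throughout, $L$ is the isotropic $\alpha$-stable L\'evy process in $\R^d$ with jump measure $|y|^{-d-\alpha}dy$, $\alpha\in(0,2)$.

We call $N$ a \emph{white noise} if it is a stochastically continuous c\`adl\`ag process with $N(0)=0$ and independent, symmetrically distributed increments. The increments need not be stationary. Such a process is the sum of a continuous Gaussian part and an independent jump part, whose jumps form a Poisson point process \cite[Theorem 19.2]{Sato}. An example is $\int_0^t\sigma\,dL$ with deterministic $\sigma$.

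A \emph{blind temperature} is a process $\sigma$ with values in $[0,1]$ that is predictable for the filtration of $L$, enlarged by a sequence of random variables independent of $L$. It defines the noise $N(t)=\int_0^t\sigma\,dL$. The same process $\sigma$ is used for all $U$ and $z$. The jump measure of $N$ has the compensator $\sigma(t)^\alpha|y|^{-d-\alpha}dy\,dt$, so $\E\sigma(t)^\alpha$ plays the role of $t^{-\alpha\theta}$ in \cite{P1}.

\subsection{External potential}

A \emph{potential} is a smooth function $U:\R^d\to\R$ with non-degenerate critical points and a unique global minimum $m^*$, such that for some $c>0$
\begin{equation}\label{eq:growth}
\langle x,\nabla U(x)\rangle\ge|x|^{2+c}\quad\text{for large }|x|.
\end{equation}
For $d=1$ these are the potentials of \cite{P1} with a unique global minimum. A potential is \emph{regular} if its values at the local minima are distinct and its derivatives up to order three grow at most polynomially.

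\emph{Free motion} means the flow $\Phi_t$ of $-\nabla U$. By \eqref{eq:growth} it maps $\R^d$ into a bounded set in finite time. Solutions of \eqref{eq:Z} do not explode in the cases we consider. On the line this holds for every c\`adl\`ag path, and for blind temperatures it follows from It\^o's formula for $\ln(1+|x|^2)$. The \emph{error} of the search is
\[
\Err_U(t)=\sup_z\E\big[1\wedge|Z_z(t)-m^*|\big].
\]

\subsection{Noise without memory}

An \emph{$(H,\Delta)$-well} is a potential on the line with exactly two local minima, lying $H$ and $H+\Delta$ below the local maximum between them.

\begin{theorem}[white noise, optimal exponent]\label{th:white}
Let $H,\Delta>0$.

\textup{(a)} For every $\kappa>\Delta/H$ there are two regular $(H,\Delta)$-wells $U_1,U_2$ and $c>0$ such that, for every white noise and every $T\ge1$,
\[
\max\{\Err_{U_1}(T),\Err_{U_2}(T)\}\ge c\,T^{-\kappa}.
\]

\textup{(b)} For every $0<\kappa<\Delta/H$ there are Gaussian white noises, one for each horizon $T$, such that $\Err_U(T)=\mathcal O(T^{-\kappa})$ for every $(H,\Delta)$-well $U$.
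\end{theorem}

Part (b) is classical and shows that (a) is sharp. In (a) the noise may be chosen with full knowledge of $U_1$, $U_2$ and $T$. The lower bound holds in every dimension, as one sees by adding $\sum_{k\ge2}(x_k^2+x_k^4)$ to $U_i(x_1)$. In particular, no white noise has an algebraic rate with an exponent common to all regular potentials.

\subsection{Temperature with memory}

\begin{theorem}[blind temperature, the line]\label{th:line}
Let $d=1$. Let $\rho:[0,\infty)\to(0,\infty)$ be non-increasing, with $\inf_t\rho(2t)/\rho(t)>0$ and $\int_0^\infty\rho=\infty$. There is a blind temperature such that $\sigma(t)\to0$ surely, $\Prob(\sigma(t)>0)\le\rho(t)$, and
\[
\Err_U(t)=o(\rho(t)),\quad t\to\infty,\qquad\text{for every potential }U.
\]
\end{theorem}

\begin{theorem}[blind temperature, any dimension]\label{th:space}
Let $d\ge1$. There is a blind temperature such that $\sigma(t)\to0$ surely, $\Prob(\sigma(t)>0)=\mathcal O(t^{-1}\ln^2t)$, and
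\[
\Err_U(t)=\mathcal O(t^{-1}\ln^2t),\quad t\to\infty,\qquad\text{for every regular potential }U.
\]
\end{theorem}

\begin{theorem}[fast cooling, trapping]\label{th:trap}
Let $d\ge1$. If a blind temperature gives $\Err_V(t)\to0$ for all regular potentials $V$, then
\[
\int_0^\infty\E\sigma(t)^\alpha\,dt=\infty,\qquad\text{and}\qquad\int_0^\infty\Err_U(t)\,dt=\infty\quad\text{for every potential }U.
\]
\end{theorem}

The asymptotic bounds on $\Err_U$ are not uniform in $U$. By Theorem~\ref{th:trap} the condition $\int\rho=\infty$ in Theorem~\ref{th:line} is necessary, and the exponent in Theorem~\ref{th:space} cannot be improved. The threshold of \cite{P1} also acquires a new meaning. On the line, a blind temperature with $\E\sigma(t)^\alpha\le(1+t)^{-\alpha\theta}$ can find the global minimum of every potential if and only if $\theta\le1/\alpha$.

Theorem~\ref{th:white} is proved in Section~\ref{s:white}, Theorem~\ref{th:line} in Section~\ref{s:line}, Theorem~\ref{th:space} in Sections~\ref{s:words} and~\ref{s:space}, and Theorem~\ref{th:trap} in Section~\ref{s:trap}.

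\section{The speed limit for white noise}\label{s:white}

\subsection{Two potentials}

Multiplying $U$ by a constant amounts to a linear change of time, which preserves the class of white noises. It therefore suffices to construct potentials with the prescribed ratio $\Delta/H$, and to prove the bound $c(1+T)^{-\kappa}$ for all $T>0$.

Put $\lambda=(1+\Delta/H)^{1/2}$ and choose $\eps\in(0,1/2)$ with
\begin{equation}\label{eq:mu}
\mu:=(1+2\eps)\,\lambda^2\,\frac{(1+\eps)^2}{(1-\eps)^4}\le1+\kappa.
\end{equation}
Let $r=\eps/8$ and $\eta=\eps r$. Both potentials have their false minimum at $0$ and their local maximum at $1$, and they coincide on $(-\infty,1]$. We take $U_1'$ linear near $0$ and $1$, with
\[
0<U_1'\le1\ \text{ on }(0,1),\qquad U_1'=1\ \text{ on }[r,1-r].
\]
The deep well of $U_1$ is given by $U_1'(1+\lambda x)=-\lambda U_1'(1-x)$, $0\le x\le1$. Its minimum is $m_1=1+\lambda$, and it is $\lambda^2$ times as deep as the false well. The potential $U_2$ descends to the same minimal value already at $m_2=1+\eta/2$, and $U_2'$ is linear near $m_2$. We complete both functions to regular double-well potentials with right walls so steep that
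\[
U_i'(m_i+x)\ge-U_i'(m_i-x),\qquad x\ge0.
\]

Let $Z^i$ be the solution for $U_i$ started at $0$. Reflect the right wall about $m_i$ to obtain a symmetric single well. Its force is everywhere at least $-U_i'$. So the solution in this well started at $m_i$ dominates $Z^i$, and its law is symmetric about $m_i$. Hence
\begin{equation}\label{eq:half}
\Prob(Z^i(t)\le m_i)\ge\tfrac12,\qquad\Prob(Z^i(t-)\le m_i)\ge\tfrac12 .
\end{equation}

\subsection{Big and small jumps}

A jump is \emph{big} if its modulus exceeds $\eta$. Let $M$ be $N$ with the big jumps removed. It is a martingale independent of the big jumps. An increment $X$ of $M$ satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(p):=\ln\E e^{pX}=\frac{ap^2}2+\int_{|y|\le\eta}(\cosh py-1)\,\nu(dy)
\end{equation}
for some $a\ge0$ and some L\'evy measure $\nu$. Put $\Lambda^*(x)=\sup_p(px-\Lambda(p))$. The Taylor series of $\Lambda$ starts with $p^2\operatorname{Var}X/2$ and has non-negative coefficients. Consequently, for $p\ge0$ and $s\ge1$,
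\begin{equation}\label{eq:super}
\tfrac12p^2\operatorname{Var}X\le\Lambda(p)\le\tfrac12p\Lambda'(p),\qquad
\Lambda(sp)\ge s^2\Lambda(p),\qquad\Lambda^*(sx)\le s^2\Lambda^*(x).
\end{equation}

\begin{lemma}[price of a dilation]\label{l:dil}
If $x\ge1$ and $I:=\Lambda^*((1-\eps)x)\ge4/\eps^2$, then
\[
\Prob\big(X\le-\lambda(1+\eps)x\big)\ge\tfrac12e^{-\mu I}.
\]
\end{lemma}

\begin{proof}
We may assume $X\not\equiv0$. Let $x'=\lambda(1+\eps)x/(1-\eps)$ and choose $p>0$ with $\Lambda'(p)=x'$. Under the law tilted by $e^{pX-\Lambda(p)}$, the variable $X$ has mean $x'$. Since $u\coth u\le1+u$ for $u>0$, and $px'\ge\Lambda^*(x')\ge I$, its variance is
\[
\Lambda''(p)\le(\eta+1/p)\,x'\le(\eta+1/I)\,x'^2\le\tfrac12\eps^2x'^2 .
\]
By Chebyshev's inequality, $|X-x'|\le\eps x'$ with tilted probability at least $1/2$. Thus
\[
\Prob(X\ge(1-\eps)x')\ge\tfrac12\exp\big(-\Lambda^*(x')-\eps px'\big).
\]
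By \eqref{eq:super}, $px'\le2\Lambda^*(x')$ and $(1+2\eps)\Lambda^*(x')\le\mu I$. It remains to use the symmetry of $X$.
\end{proof}

\subsection{The last cold period}

Fix an integer $R$ with $\eps(R-2)r\ge4$. A \emph{window} is an interval $J=[ir,(i+k)r]$ with integers $0\le i\le T/r$ and $1\le k\le R$. There are $\mathcal O(1+T)$ windows, and each time instant lies in at most $2R^2$ of them. Put $x_J=1+|J|$.

For $s\in[0,T]$ let $I_J(s)$ be the value $\Lambda^*((1-\eps)x_J)$ for the increment of $M$ over $J\cap[s,T]$. It is infinite if the increment vanishes. Let $B(s)$ be the mean number of big jumps in $(s,T]$, and let
\[
\Sigma(s)=\sum_Je^{-I_J(s)} .
\]
Both functions vanish at $T$, and both are continuous. Indeed, by stochastic continuity $B$ and the functions $\Lambda$ are continuous in $s$. Where the increment is non-zero, \eqref{eq:super} confines the supremum defining $\Lambda^*$ to a bounded set, locally in $s$. Where it is zero, lower semicontinuity of $I_J$ suffices.

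Let $c_1>0$ be a small constant, independent of $N$ and $T$, and let
\[
t_0=\min\{s\in[0,T]:\ B(s)\le1/8,\ \Sigma(s)\le c_1\}.
\]
Write $I_J=I_J(t_0)$. Then $I_J\ge\ln(1/c_1)$, and we require $\ln(1/c_1)\ge4/\eps^2$. By \eqref{eq:super} the variance $v_J$ of the corresponding increment satisfies
\begin{equation}\label{eq:var}
v_J\le\frac{x_J^2}{2\ln(1/c_1)} .
\end{equation}

\begin{lemma}\label{l:stay}
Let $c_1$ be small enough. A particle that is in $F=(-\infty,1-\eta/2]$ at a time $s\in[t_0,T]$ stays below $1$ until time $T$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We first estimate the probability that
\begin{equation}\label{eq:climb}
M(t)-M(t')\ge1-3r+(t-t')\quad\text{for some }t_0\le t'<t\le T .
\end{equation}
If $t-t'\le(R-2)r$, take a window $J\supset[t',t]$ with $|J|\le t-t'+2r$. The increment is then at least $x_J-5r$. Otherwise cut $[t',t]$ into equal pieces of length between $(R-2)r/2$ and $(R-2)r$. On one piece the increment is at least the length of the piece, hence at least $x_J-1-2r$ for a window covering it. By the choice of $r$ and $R$, in both cases $M$ rises by at least $(1-\eps)x_J+r$ between two instants of $J\cap[t_0,T]$.

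Fix $J$. For $k\ge0$ let $\tau_k$ be the first instant of $J\cap[t_0,T]$ at which $M$ lies at least $kr$ below its initial value on this interval. If such a rise occurs, take the largest $k$ for which $\tau_k$ does not exceed its starting time. Then $M-M(\tau_k)$ reaches $(1-\eps)x_J$ after $\tau_k$. Given the past at $\tau_k$, this has probability at most $e^{-I_J}$ by the exponential martingale inequality. By Kolmogorov's inequality, $\tau_k$ exists with probability at most $v_J/(kr)^2$ for $k\ge1$. For small $c_1$ these bounds add up to at most $1$, by \eqref{eq:var}. Hence \eqref{eq:climb} has probability at most $2\Sigma(t_0)\le2c_1\le1/8$.

By comparison we may start the particle at $1-\eta/2$. There are constants $t_1,r_1>0$ such that, if $|N-N(s)|\le r_1$ on $[s,s+t_1]$, the particle stays below $1$ on this interval and ends below $r$. For small $c_1$, \eqref{eq:var} and Kolmogorov's inequality show that $|M-M(s)|\le r_1$ on $[s,(s+t_1)\wedge T]$ with probability at least $7/8$. With probability at least $7/8$ there is no big jump in $(s,T]$.

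Suppose that both events occur, and that the particle reaches $[1-r,\infty)$ between $s+t_1$ and $T$. Its last exit from $(-\infty,r]$ before this moment leaves it at a point not above $r+\eta\le2r$. From then on the force equals $-1$, so \eqref{eq:climb} holds. Altogether the particle stays below $1$ with probability at least $5/8$.
\end{proof}

\subsection{Proof of Theorem \ref{th:white}}

(a) Let $P_i$ be the probability that $Z^i$ visits $F$ during $[t_0,T]$. The strong Markov property and Lemma~\ref{l:stay} give $\Err_{U_i}(T)\ge\eta P_i/4$. By continuity of $B$ and $\Sigma$, one of three cases occurs.

1. If $t_0=0$, then $P_1=1$.

2. Let $B(t_0)=1/8$. A big negative jump from $(-\infty,m_2]$ lands in $F$. Count the jumps of this kind at times $t\in(t_0,T]$ such that $Z^2$ has not visited $F$ during $[t_0,t)$. There is at most one. The compensation formula and \eqref{eq:half} give $P_2\ge(\frac12-P_2)\frac1{16}$, that is, $P_2\ge1/34$.

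3. Let $\Sigma(t_0)=c_1$. Take a window with $I_J<\infty$ and write $J\cap[t_0,T]=[t',t'']$. With probability at least $\frac12-P_1$ we have $Z^1(t')\le m_1$ and no visit to $F$ during $[t_0,t']$. Independently of this, with probability at least $\frac7{16}e^{-\mu I_J}$ there is no big jump in $(t',t'']$ and
\[
M(t'')-M(t')\le-\lambda(1+\eps)x_J\le-\lambda-\lambda|J|-\eta/2,
\]
by Lemma~\ref{l:dil}. Outside $F$ the force is at most $\lambda$. So on these events the first visit to $F$ after $t_0$ takes place in $J$. Summing over the windows, we obtain
\[
2R^2P_1\ge\tfrac7{16}\big(\tfrac12-P_1\big)\sum_Je^{-\mu I_J}.
\]
By Jensen's inequality the sum is at least a constant times $c_1^\mu(1+T)^{1-\mu}$. With \eqref{eq:mu} this proves (a).

\medskip
(b) Take $H<H'<\Delta/\kappa$, $\beta=(\ln T)/H'$ and $N(t)=\sqrt{2/\beta}\,W(t\wedge T/2)$, where $W$ is a Brownian motion. For the diffusion with constant noise, the mean hitting time of $m^*$ from any point on its left is at most
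\[
\beta\int_{-\infty}^{m^*}\int_{-\infty}^ye^{\beta(U(y)-U(x))}\,dx\,dy\le e^{\beta(H+o(1))}=T^{H/H'+o(1)} .
\]
The integral converges by \eqref{eq:growth}, and the same bound holds on the right. By the Markov property, $m^*$ is hit before $T/2$ except with a probability smaller than any power of $T$.

Let $\pi\propto e^{-\beta U}dx$ be the invariant law. By comparison, the diffusion started at $m^*$ exceeds $y$ at a given time with probability at most $\pi(y,\infty)/\pi(m^*,\infty)$. The same holds on the left, and both denominators tend to $1/2$. Hence $Z(T/2)$ lies in the interval $\{U<U(m^*)+\Delta\}$ except with probability at most $T^{-\Delta/H'+o(1)}$. Free motion contracts this interval to $m^*$ exponentially fast. \qed

\section{Convergence on the line}\label{s:line}

A blind temperature cannot choose the path of $L$. It can, however, wait for a favourable piece of path and then switch the noise off. The first lemma shows that the waiting time is finite.

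\begin{lemma}\label{l:support}
Let $\ell:[0,T]\to\R^d$ be continuous with $\ell(0)=0$, and let $\eps,\eta>0$. For some $\eta'>0$, with positive probability $\sup_{[0,T]}|\eps L-\ell|<\eta$ and $\eps L$ has a jump of modulus greater than $\eta'$ in $[0,T]$.
\end{lemma}

\begin{proof}
Approximate $\ell$ within $\eta/3$ by a step function that starts at $0$ and has finitely many jumps, at least one. Take $\eta'$ smaller than all of them. For small $\eta'$, Doob's inequality shows that the part of $\eps L$ made of jumps of modulus at most $\eta'$ stays within $\eta/3$ of $0$ with positive probability. The rest is an independent compound Poisson process. With positive probability it has the same number of jumps as the step function, with nearly the same times and sizes. By uniform continuity of $\ell$, its distance from $\ell$ is then less than $2\eta/3$.
\end{proof}

\begin{lemma}[one path for all potentials]\label{l:line}
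Let $d=1$. There are continuous paths $\ell_n:[0,T_n]\to\R$, $\ell_n(0)=0$, and numbers $\eta_n>0$ with the following property. Let $U$ be a potential, let $r>0$, and let $n$ be large enough. Then free motion for time $n$, followed by any c\`adl\`ag driving path $w$ with $w(0)=0$ and $\sup|w-\ell_n|<\eta_n$, maps $\R$ into $(m^*-r,m^*+r)$.
\end{lemma}

\begin{proof}
Consider pairs $(R,V)$, where $R\in\mathbb N$ and $V\in C^1[-R,\infty)$, $V(0)=0$. We require that $V'$ is piecewise linear with finitely many rational vertices, and equals a positive constant for large $x$. Enumerate these pairs. Let $m(V)$ be the largest global minimiser of $V$. Let $X^V[w]$ solve $dX=-V'(X)dt+dw$, $X(0)=R$, with reflection at $-R$. The Skorokhod map is Lipschitz, so $X^V[w](T)$ is continuous in $w$ for the uniform norm.

For $w=\sqrt{2/\beta}\,W$ the law of $X^V[w](t)$ converges, as $t\to\infty$, to the law with density proportional to $e^{-\beta V}$. Choose first $\beta$ and then $T_n$ so large that the inequality
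\begin{equation}\label{eq:maj}
X^V[w](T_n)<m(V)+1/n
\end{equation}
fails with probability less than $1/(2n)$ for each of the first $n$ pairs. Then some Brownian path $\ell_n$ satisfies \eqref{eq:maj} for all these pairs, both with $w=\ell_n$ and with $w=-\ell_n$. By continuity this remains true within some distance $\eta_n$ of $\pm\ell_n$.

Given $U$ and $r$, choose $R$ with $U'(x)\operatorname{sgn}x\ge1$ for $|x|\ge R$. Approximating $U'$ from below on $[-R,R]$, we find a pair $(R,V)$ with $V'\le U'$ on $[-R,\infty)$ and $m(V)<m^*+r/2$. For large $n$ the free motion ends in $[-R,R]$. After it, the difference $Z-X^V[w]$ is initially non-positive and has no upward jumps. While it is positive, it grows at most at the rate $\operatorname{Lip}(V')(Z-X^V[w])$. Hence $Z\le X^V[w]$, and for large $n$ the final position is below $m^*+r$ by \eqref{eq:maj}. The same argument for $U(-x)$ and $-w$ gives the lower bound.
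\end{proof}

\begin{proof}[Proof of Theorem \ref{th:line}]
A \emph{trial} of order $n$ consists of a period of length $n$ with $\sigma=0$, followed by a period of length $T_n$ with $\sigma=1/n$. It is \emph{accepted} if the increment of $N$ from the start of the second period stays closer than $\eta_n$ to $\ell_n$. This depends on $L$ alone, and has positive probability by Lemma~\ref{l:support}. A \emph{search} repeats trials until one is accepted, and then keeps $\sigma=0$. Its duration $\Theta_n$ has exponential tails, so the function
\[
\psi_n(u)=\E\exp\big(-(u-\Theta_n)^+/n\big)
\]
decays exponentially. Apply Lemma~\ref{l:line} with $r\le1$ so small that $U''>0$ on $[m^*-r,m^*+r]$. For every fixed $U$ and all large $n$, it shows that the error at time $u$ after the start of the search is at most $\psi_n(u)$. For all $n$, the probability that $\sigma>0$ at that time is at most $\psi_n(u)$ as well.

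The assumptions on $\rho$ give a constant $K$ with $\rho(s)\le K(1+t-s)^K\rho(t)$ for $s\le t$. Put
\[
A_n=2^nK\int_0^\infty(1+u)^K\psi_n(u)\,du .
\]
Since $\int\rho=\infty$, there are $0=t_1<t_2<\cdots\to\infty$ with $\int_{t_n}^{t_{n+1}}\rho=A_n$. Draw independent times $s_n\in[t_n,t_{n+1})$ with densities $\rho/A_n$. At time $s_n$ start a search of order $n$, abandoning the previous one if it is unfinished. We take $\sigma$ left-continuous and zero before $s_1$. Then $\sigma$ is a blind temperature and tends to zero surely.

At a time $t\in[t_n,t_{n+1})$ the most recent search, if any, has order $n-1$ or $n$. For each $i$,
\[
\int_0^t\frac{\rho(s)}{A_i}\,\psi_i(t-s)\,ds\le2^{-i}\rho(t).
\]
Therefore $\Prob(\sigma(t)>0)\le\rho(t)$, and $\Err_U(t)\le3\cdot2^{-n}\rho(t)$ for large $n$.
\end{proof}

\section{Forced transitions between the wells}\label{s:words}

For $d\ge2$ there is no comparison principle, and we construct the favourable path directly.

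\subsection{A compact family of potentials}

Fix $n$. Let $\K=\K_n$ be the closure in $C^2_{\rm loc}$ of the set of regular potentials with $U(0)=0$ such that:
\begin{itemize}
\item the derivatives of orders one to three are bounded by $n(1+|x|)^n$;
\item $\langle x,\nabla U(x)\rangle\ge|x|^{2+1/n}$ for $|x|\ge n$, and $|\nabla U|+|\det\nabla^2U|\ge1/n$ everywhere;
\item the values at any two local minima differ by at least $\gamma:=1/n$.
\end{itemize}
Up to an additive constant, every regular potential lies in $\K_n$ for all large $n$. The family $\K$ is compact. Its members have the last two properties and uniformly locally Lipschitz Hessians. Their local minima, from now on simply \emph{minima}, vary continuously with $U$. The number of minima is locally constant and is bounded by some $q$. For nearby potentials we use the same letter for corresponding minima.

\begin{lemma}\label{l:volume}
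For $R,r>0$ there is $C$ such that for all $U\in\K$ and $\tau\ge0$,
\[
\operatorname{Leb}\{|x|\le R:\ \Phi_\tau(x)\text{ is not within $r$ of a minimum}\}\le Ce^{-\tau/C}.
\]
In particular, the union of the basins of attraction of the minima is dense.
\end{lemma}

\begin{proof}
We may assume $R\ge n$, so that the ball of radius $R$ is forward invariant. The eigenvalues of the Hessian at critical points have moduli at least some $c>0$. Decrease $r$ until the $r$-balls around the critical points are disjoint, and the Hessian in each differs from its central value by at most $c/2$. The balls around the minima are then forward invariant and lie in their basins.

In any other ball, split the difference $w$ of two trajectories as $w_-+w_+$ along the negative and positive eigenspaces at the centre. Then $\frac d{dt}(|w_-|^2-|w_+|^2)\ge c|w|^2$. So if two points differ by a vector in the negative eigenspace, and both stay in the ball for time $u$, their distance is at most $2re^{-cu/2}$. By Fubini's theorem, the points that stay for time $u$ form a set of measure $\mathcal O(e^{-cu/2})$.

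The Jacobian of $\Phi_t$ is at least $e^{-C_1t}$. Choose $K\ge2$ with $c(K-1)/2\ge C_1+1$. If during a time interval of length at least $1$ a trajectory is not contained in a single ball, then $U$ drops by a fixed positive amount. Hence there is $k$ such that, for $\tau\ge K^k$, every trajectory is contained in a single ball during one of the intervals $[t,Kt]$, $t=\tau K^{-i}$, $1\le i\le k$. If the centre is a minimum, the trajectory is still in this ball at time $\tau$. The initial points for which it is not a minimum have measure $\mathcal O(e^{C_1t-c(K-1)t/2})=\mathcal O(e^{-\tau K^{-k}})$.
\end{proof}

\subsection{Letters and words}

For minima $x,y$ let $h(x,y)$ be the infimum, over all paths from $x$ to $y$, of the maximum of $U$ on the path. It satisfies $h(x,z)\le\max\{h(x,y),h(y,z)\}$. The \emph{depth} of a minimum $m$ is
\[
D(m)=\min\{h(m,y)-U(m):\ y\text{ a minimum},\ U(y)<U(m)\}>0,
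\]
with $D(m^*)=\infty$. Both $h$ and $D$ depend continuously on $U\in\K$.

A \emph{letter} is a pair $(\ell,\xi)$, where $\ell$ is a Lipschitz path on a finite time interval, $\ell(0)=0$, and $\xi>0$ is a tolerance. Let $\Psi_\ell(m)$ be the endpoint of the solution of $\dot x=-\nabla U(x)+\dot\ell$ started at $m$. An \emph{outcome} of the letter from $m$ is any minimum whose basin meets the closed $\xi$-ball around $\Psi_\ell(m)$. A \emph{word} is a finite sequence of letters, read from left to right. Its outcomes are obtained by choosing an outcome of each letter in turn.

\begin{proposition}[one word for all potentials]\label{p:word}
There is a word whose only outcome, for every $U\in\K$ and from every minimum, is the global minimum of $U$.
\end{proposition}

The difficulty is that a push designed for one potential may carry the particle uphill in another. We keep track of this as follows. A word has \emph{type} $(c,p)$ if for all $U\in\K$, all minima $m$ and all outcomes $m'$ from $m$,
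\[
U(m')\le U(m)+c,\qquad h(m,m')\le U(m)+p .
\]
A word of type $(c_1,p_1)$ followed by a word of type $(c_2,p_2)$ has type
\begin{equation}\label{eq:comp}
\big(c_1+c_2,\ \max\{p_1,c_1+p_2\}\big).
\end{equation}
A word of type $(c,p)$ with $c<\gamma$ also has type $(0,p)$.

Along a controlled trajectory we have $\frac d{dt}U(x)\le\frac14|\dot\ell|^2$. So if the action $S(\ell)=\frac14\int|\dot\ell|^2$ is less than $p$, the letter $(\ell,\xi)$ has type $(p,p)$ for small $\xi$.

Types concern all of $\K$. The next notions concern a given $U$. A word \emph{steers} $x$ to $y$ if $y$ is its only outcome from $x$ for all potentials in a neighbourhood of $U$ in $\K$. Two distinct minima are \emph{$E$-neighbours} if the closures of their basins meet in $\{U\le E\}$. The minima with $U<E$ split into \emph{$E$-classes} under the relation $h<E$. An \emph{$E$-chain} is a sequence of distinct $E$-classes in which any two consecutive classes are linked by a pair of $E$-neighbours.

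\begin{lemma}\label{l:cross}
\textup{(a)} If $y,z$ are $E$-neighbours, then $h(y,z)\le E$, and for every $p>E-U(y)$ some letter of type $(p,p)$ steers $y$ to $z$.

\textup{(b)} If $x\ne y$ and $h(x,y)=E$, then an $E$-chain joins the classes of $x$ and $y$.
\end{lemma}

\begin{proof}
(a) Take points $y'$ and $z'$ in the two basins, close to a common point of their closures in $\{U\le E\}$. The gradient lines from $y'$ and $z'$ show that $h(y,z)\le E$. Move at unit speed from $y$ to a nearby point of the gradient line from $y'$. Climb this line with $\dot\ell=2\nabla U$, which costs an action of at most $U(y')-U(y)$. Then move from $y'$ to $z'$ at unit speed. The two short pieces cost arbitrarily little. Compact subsets of a basin remain in it under small perturbations of $U$, so the letter steers $y$ to $z$ if $\xi$ is small.

(b) A path from $x$ to $y$ in $\{U\le E+\eps\}$ is connected and is covered by the closures of the finitely many basins. So $x$ and $y$ are linked by a sequence of distinct minima in which consecutive terms are $(E+\eps)$-neighbours. One such sequence occurs for arbitrarily small $\eps$, and by compactness it consists of $E$-neighbours. Its terms lie strictly below the level $E$ by (a). Pass to their classes and erase loops.
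\end{proof}

\subsection{Emptying the shallow wells}

Let $a\ge0$ and $\eps>0$. A word is an \emph{$(a,\eps)$-cleaner} if for all $U\in\K$, all minima $m,b$ and all outcomes $m'$ from $m$,
\begin{equation}\label{eq:clean}
D(m')>a,\qquad h(b,m')\le\max\{h(b,m),\,U(b)+a\}+\eps .
\end{equation}
Let $(\mathrm C_a)$ be the statement that $(a',\eps)$-cleaners exist for all $a'\in[0,a]$ and $\eps>0$. The empty word proves $(\mathrm C_0)$. We shall show that $(\mathrm C_a)$ implies $(\mathrm C_{a+\gamma/4})$.

A cleaner removes energy that earlier letters may have supplied. Namely, for $a\le p$,
\begin{equation}\label{eq:refund}
\begin{gathered}
\text{a word of type $(p,p)$ followed by an $(a,\eps)$-cleaner}\\
\text{has type }(p-a+\eps,\ p+\eps).
\end{gathered}
\end{equation}
Indeed, if $b$ is the initial minimum, \eqref{eq:clean} gives $h(b,m')\le U(b)+p+\eps$. If moreover $U(m')>U(b)$, then $a<D(m')\le h(b,m')-U(m')$.

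\begin{lemma}[ascent]\label{l:up}
Assume $(\mathrm C_a)$. Let $U\in\K$, let $E$ be a value of $h$, and let $C_0,\dots,C_k$ be an $E$-chain whose lowest minimum $b$ lies in $C_0$. Suppose that $E\le U(b)+a+\gamma$. Then for every $x\in C_k$ and $\delta>0$, some word of type
\[
\big(U(x)-U(b)+\delta,\ E-U(b)+\delta\big)
\]
steers $b$ to $x$.
\end{lemma}

\begin{proof}
We use induction over the finitely many values $E$, and for fixed $E$ induction over $k$.

Let $k=0$. If $x=b$, take the empty word. Otherwise $E'=h(b,x)<E$, and Lemma~\ref{l:cross} gives an $E'$-chain from $b$ to $x$. It lies inside $C_0$, so the induction hypothesis applies.

Let $k\ge1$, and let $y\in C_{k-1}$ and $z\in C_k$ be $E$-neighbours. Steer $b$ to $y$ by the induction hypothesis, and $y$ to $z$ by Lemma~\ref{l:cross}. By \eqref{eq:comp} this can be done by a word of type $(p,p)$ with $p=E-U(b)+\eps$, for any $\eps>0$.

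Let $b'$ be the lowest minimum of $C_k$, and let $E'=\max_{u\in C_k}h(b',u)<E$. Take $\eps$ so small that $E'<E-2\eps$, and put $a'=E-U(b')-2\eps$. Since $U(b')\ge U(b)+\gamma$, we have $0<a'\le a$. Append an $(a',\eps)$-cleaner. Its outcomes $m'$ from $z$ satisfy $h(b',m')\le E-\eps$, so they lie in $C_k$. Every $u\in C_k$ other than $b'$ has $D(u)\le E'-U(u)<a'$, so the only outcome is $b'$. The strict inequalities behind these two conclusions persist for nearby potentials. Hence the cleaner steers $z$ to $b'$.

By \eqref{eq:refund}, the word built so far has type
\[
\big(U(b')-U(b)+4\eps,\ E-U(b)+2\eps\big).
\]
Finally steer $b'$ to $x$ by the case $k=0$, with a word of type $(U(x)-U(b')+\eps,\ E-U(b')+\eps)$. By \eqref{eq:comp} the whole word has the required type if $5\eps\le\delta$.
\end{proof}

\begin{lemma}[descent]\label{l:down}
Assume $(\mathrm C_a)$. Let $U\in\K$, let $m$ be a minimum of depth $D\le a+\gamma/2$, and let $\delta>0$. There is a word of type $(0,D+\delta)$ whose outcomes from $m$ differ from $m$, for all potentials near $U$.
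\end{lemma}

\begin{proof}
Put $E=U(m)+D$. Then $m$ is the lowest minimum of its $E$-class $C_0$. By Lemma~\ref{l:cross} there is an $E$-chain $C_0,\dots,C_k$ in which $C_k$ is the only class containing a minimum $b$ lower than $m$. Apply Lemma~\ref{l:up} to $C_0,\dots,C_{k-1}$ and add one letter. This gives a word of type $(D+\eps,D+\eps)$ that steers $m$ to some $z\in C_k$.

Append an $(a',\eps)$-cleaner with $a'=(D-\gamma/2)^+\le a$. By \eqref{eq:refund} the result has type $(\gamma/2+2\eps,D+2\eps)$. For small $\eps$ it therefore has type $(0,D+\delta)$. We have $h(b,z)<E$ and $U(b)+a'<E$. So for small $\eps$, \eqref{eq:clean} shows that all outcomes from $m$ lie in $C_k$, also for nearby potentials.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:word}]
Assume $(\mathrm C_a)$, and let $0<a'\le a+\gamma/4$ and $\eps>0$. Choose $\delta>0$ with $q\delta\le\gamma/4$ and $q^2\delta\le\eps$.

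Let $i\ge1$ and $i\delta\le a+\gamma/2$. The pairs $(U,m)$ with $D(m)\le i\delta$ form a compact set. Cover it by finitely many of the neighbourhoods from Lemma~\ref{l:down}, and let $A_i$ be the concatenation of the corresponding words. It has type $(0,(i+1)\delta)$. Each of these words either leaves the particle in place or moves it to a strictly lower minimum. Hence $A_i$ must move a particle of depth at most $i\delta$, and cannot move a particle of depth greater than $(i+1)\delta$. Along any sequence of the words $A_i$ the particle moves at most $q-1$ times.

Consider the word
\[
G_i=A_{i+q-1}\cdots A_{i+1}A_i ,
\]
which has type $(0,(i+q)\delta)$. One of its $q$ factors, say $A_j$, does not move the particle. The depth then exceeds $j\delta$, so the remaining factors cannot move it either. Thus all outcomes of $G_i$ have depth greater than $i\delta$.

We claim that $G_1G_2\cdots G_k$, where $k=\lceil a'/\delta\rceil$, is an $(a',\eps)$-cleaner. All its factors are defined, because $(k+q-1)\delta\le a+\gamma/2$. The first inequality in \eqref{eq:clean} is clear. For the second, put $E=\max\{h(b,m),U(b)+a'\}$. Suppose that before $G_i$ the particle is at a minimum $x$ with $h(b,x)\le E+e$, $e\ge0$. Then
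\[
U(x)\le E+e-(i-1)\delta .
\]
If $U(x)>U(b)$, this follows from $D(x)>(i-1)\delta$. Otherwise it follows from $(i-1)\delta\le a'$. So every outcome $x'$ of $G_i$ has $h(b,x')\le E+e+(q+1)\delta$. Initially $e=0$, and $e$ has to be increased only when the particle moves. At the end $e\le(q-1)(q+1)\delta\le\eps$, as claimed.

By induction $(\mathrm C_a)$ holds for all $a$. The finite depths are bounded on $\K$, and a cleaner with $a$ above this bound is the required word.
\end{proof}

\section{Convergence in any dimension}\label{s:space}

\begin{proof}[Proof of Theorem \ref{th:space}]
Fix $n$ and take the word of Proposition~\ref{p:word}. By Gronwall's inequality there are $r\le1/n$ and $\eta>0$ with the following property, for all $U\in\K_n$ and all letters $(\ell,\xi)$ of the word. A solution that starts within $r$ of a minimum $m$, and whose driving path is within $\eta$ of $\ell$, stays in a fixed ball and ends within $\xi$ of $\Psi_\ell(m)$. We decrease $r$ so that the $r$-ball of each minimum lies in its basin. We decrease $\eta$ so that a solution started in $\{|x|\le n\}$, with a driving path within $\eta$ of zero, stays in a fixed ball for unit time.

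A trial of order $n$ with pause $\tau\ge1$ begins with free motion for time $n$. This brings every point into $\{|x|\le n\}$. Then come time slots with $\sigma=1/n$: one for the zero path on $[0,1]$, and one for each letter of the word. Every slot is followed by free motion for time $\tau$. The trial is accepted if in every slot the increments of $N$ realise the event of Lemma~\ref{l:support} for the corresponding path. This has a positive probability that does not depend on $\tau$.

Consider a slot that starts within $r$ of a minimum, or in $\{|x|\le n\}$ if it is the first one. Condition on the initial position, and on all the noise in the slot except the value of its first jump of modulus greater than $\eta'$. This value has a bounded density. The final position is an injective function of it, with Jacobian $\exp(-\int\operatorname{tr}\nabla^2U(Z)\,ds)$, the integral being taken over the rest of the slot. On the event of Lemma~\ref{l:support} the trajectory stays in a fixed ball, so the Jacobian is bounded below. Thus the law of the final position, restricted to this event, has a bounded density with bounded support.

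By Lemma~\ref{l:volume}, the probability that this event occurs and the next pause does not end within $r$ of a minimum is exponentially small in $\tau$. If all pauses of an accepted trial end within $r$ of a minimum, these minima are successive outcomes of the letters, and the last one is $m^*$. Hence there is a constant $K_n$ such that a trial lasts at most $K_n\tau$, is accepted with probability at least $1/K_n$, and satisfies
\begin{equation}\label{eq:trial}
\Prob(\text{the trial is accepted and ends farther than $r$ from }m^*)\le K_ne^{-\tau/K_n}
\end{equation}
for all $U\in\K_n$ and all initial points.

For large $j$ choose $n_j\to\infty$ so slowly that $K_{n_j}\le j^{1/4}$. At an independent time, uniformly distributed on $[2^j,2^{j+1})$, start a search with trials of order $n_j$ and pause $j^{3/2}$. As in Section~\ref{s:line}, it runs until a trial is accepted or the next search starts, and $\sigma=0$ outside the searches. If it is not interrupted, its duration $\Theta_j$ has mean at most $j^2$. By \eqref{eq:trial} it then ends farther than $1/n_j$ from $m^*$ with probability at most $j^{1/2}e^{-j^{5/4}}=\mathcal O(2^{-j})$.

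Let $U$ be regular. Up to an additive constant it lies in $\K_{n_j}$ for large $j$. Near $m^*$, free motion contracts at some exponential rate $c>0$. For large $j$ and $t\in[2^j,2^{j+1})$ we obtain
\[
\Err_U(t)\le\sum_{i=j-1}^j\Big(\mathcal O(2^{-i})+2^{-i}\int_0^\infty\E e^{-c(u-\Theta_i)^+}du\Big)=\mathcal O(j^22^{-j}),
\]
since the integral equals $\E\Theta_i+1/c$. Likewise $\Prob(\sigma(t)>0)\le\sum_{i=j-1}^j2^{-i}\E\Theta_i$. Finally $\sigma(t)\to0$ surely, because $n_j\to\infty$.
\end{proof}

\section{Trapping under fast cooling}\label{s:trap}

A summability obstruction of a similar kind, for algorithms that visit every set of positive measure, appears in \cite[Proposition 1]{ERY}.

\begin{proof}[Proof of Theorem \ref{th:trap}]
Suppose that $\int_0^\infty\E\sigma^\alpha\,dt<\infty$. Then $N$ has finitely many jumps of modulus greater than $1$, and the rest of $N$ is a martingale bounded in $L^2$. So $N(t)$ converges almost surely. Consider
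\[
V_\delta(x)=\tfrac14x_1^4-\tfrac12x_1^2+\delta x_1+\sum_{k\ge2}(x_k^2+x_k^4),
\]
which is a regular potential for small $\delta\ne0$. The first coordinate $X^\delta$ of the solution satisfies a closed equation.

Two solutions $X^0$ with different initial values cannot both remain in $[-\frac12,\frac12]$ from some time on, since their difference would grow exponentially. So for one initial value, with positive probability there is a time $s$ such that $|X^0(s)|>1/2$ and the oscillation of $N$ after $s$ is less than $1/10$. Suppose that this happens with $X^0(s)>1/2$ with positive probability; the other case is symmetric.

On this event $X^\delta(s)>1/2$ for all $\delta>0$ below a random positive bound. For $\delta<1/10$ the force is positive on $[\frac14,\frac12]$, so $X^\delta$ then stays above $1/4$ for ever. For some fixed small $\delta>0$ this has positive probability. But the global minimum of $V_\delta$ has a negative first coordinate, so $\Err_{V_\delta}(t)\not\to0$. This proves the first assertion.

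Now let $U$ be any potential, and let $B$ be the closed unit ball around $m^*$. Take a non-zero $f\in C_c^\infty(\R^d)$ with $f\ge0$ and support disjoint from $B$. Let $\mathcal A$ be the generator of $L$. The function $\mathcal Af$ is bounded, and for $x\in B$
\[
\mathcal Af(x)=\int f(x+y)\,|y|^{-d-\alpha}\,dy\ge c>0 .
\]
Since $\sigma\le1$, we have $-\langle\nabla U,\nabla f\rangle+\sigma^\alpha\mathcal Af\ge c\,\sigma^\alpha-C\,\mathbf 1_{\R^d\setminus B}$. It\^o's formula gives
\[
c\int_0^T\E\sigma(t)^\alpha\,dt\le\max f+C\int_0^T\Prob(Z_z(t)\notin B)\,dt\le\max f+C\int_0^T\Err_U(t)\,dt .
\]
The second assertion follows from the first.
\end{proof}

\section{Conclusion and discussion}

We have determined the best convergence exponent of annealing without feedback in two classes of noise. Among symmetric white noises, the worst-case exponent for double wells is $\Delta/H$, and Brownian motion attains it. No choice of jump measure or deterministic schedule improves it. For L\'evy flights whose bounded temperature may depend on the past of the noise, the exponent is $1$ for all regular potentials, whatever the barriers, the dimension and the stability index. The acceleration is therefore due to memory in the noise.

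The upper bounds are asymptotic. A favourable piece of path is a very rare event, and we have no useful estimate of the time at which the rate $1/t$ sets in for a given potential. The temperatures constructed here show what is possible and are not proposed as practical algorithms.

In dimension $d\ge2$ two questions remain open. We do not know whether the logarithmic factor in Theorem~\ref{th:space} can be removed, or whether local minima of equal height can be allowed, as they can on the line.

\end{document}
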